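# Robustness of Memoryless Imitation Policies to Compounding Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Compounding error is a central obstacle to learning continuous control from demonstrations. Even for stable systems, smooth deterministic imitators can suffer errors that grow exponentially with the horizon. The known general remedies need either memory together with open-loop stability, or richer data. In this paper we determine what can be achieved with neither. Policies that fit the demonstrations agree on the data manifold but have different gradients normal to it. We show that switching among such policies according to how much they disagree gives a deterministic, time-invariant, Lipschitz policy whose execution error is at most a constant times the supervised error, at every horizon. This holds for every smooth stabilising expert with bounded trajectories, even when the dynamics are unknown and open-loop unstable. The constant is doubly exponential in the dimensions. By averaging over reflections of the normal gradient, we prove that doubly exponential growth is unavoidable for all memoryless policies, however irregular or stochastic. The same argument shows that the known sufficient length for action chunks has the optimal order.

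## 1 Introduction

Imitation learning fits a policy to trajectories produced by an expert. Once deployed, the policy makes small errors, reaches states that the expert never visits, and may then make larger errors [1]. With discrete actions this effect is at most polynomial in the horizon [1, 2].

Simchowitz, Pfrommer and Jadbabaie [3] showed that continuous actions behave very differently. They constructed smooth, exponentially stable problems on which every smooth, deterministic, memoryless imitator amplifies its supervised error exponentially. They also observed that non-smooth, strongly stochastic or history-dependent policies escape their particular construction. For history-dependent policies and open-loop stable dynamics, a general guarantee was later obtained through action chunking [4]. This leaves a basic question open: *can a policy without memory avoid compounding error in general, using only ordinary demonstrations?*

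We answer it with an idea from the study of adversarial attacks. Carbone et al. [5] observed that, when data lie on a low-dimensional manifold, fully trained networks coincide on the manifold while their normal gradients remain free. They argued that each network has a mirror image with the opposite normal gradient, so that Bayesian averaging leaves an attacker with no direction to follow.

Expert trajectories have the same geometry, and we use both parts of this idea. The freedom of the normal gradient lets us build a finite ensemble of fitted policies, one of which responds to perturbations almost as the expert does. The mirror symmetry prevents a memoryless controller from finding out which one.

Our contributions are:

- A deterministic, time-invariant, Lipschitz policy whose execution error is bounded by a constant times the error of behaviour cloning. The constant depends on neither the horizon nor the sample size, and open-loop stability is not needed (Theorem 1).
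- A lower bound against all memoryless policies, showing that this constant must be doubly exponential in the dimension, even for open-loop stable systems (Theorem 2).
- An extension of the lower bound to action chunks, matching the order of the sufficient chunk length in [4].

**Related Work.** Earlier guarantees rely on resources that we do not use. These include further queries to the expert [6], derivatives of the expert [7], a stabilisation oracle [8], well-spread demonstrations [3], and noise injected during data collection [4]. The chunking theorem of Zhang et al. [4] needs memory and open-loop stability. Cao and Xie [9] obtain bounds polynomial in the horizon for stable dynamics, using policies that are continuous in a total variation sense or a model-based augmentation.

The lower bounds of [3] for open-loop stable systems require a smooth imitator. The lower bound for Markov policies of Lazzati et al. [10] exhibits one policy that fails. Ours applies to every algorithm and every Markov kernel. From [3] we borrow two devices: an embedded regression problem that creates the first error, and random rotations that hide its direction.

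Using different controllers on nested shells is an existing idea. Ho-Mock-Qai and Dayawansa [11] interpolated feedback laws to stabilise several given systems at a common equilibrium. The "concentric stabilisation" example of [3] applies a similar device to their hard instance, and cycling through candidate gains is familiar from universal adaptive control [12]. In our problem the systems, the controllers and the trajectory to be followed are all unknown, so there is no given centre for the shells. We define them through ensemble disagreement, a quantity that Brantley et al. [13] used as a cost for interactive training.

## 2 Imitation Learning and Compounding Error

States $x\in\mathbb R^d$ and actions $u\in\mathbb R^m$ evolve by $x_{t+1}=f(x_t,u_t)$ up to a horizon $H$, with $x_0\sim\mu$. The expert plays $u_t^*=\pi^*(x_t^*)$. The learner knows neither $f$ nor $\mu$. It receives a set $D$ of $n$ independent expert trajectories $(x_t^*,u_t^*)_{t=0}^H$.

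Norms are Euclidean or operator norms. A map is *$M$-smooth* if its Jacobian is $M$-Lipschitz.

As in [3], a system is *$(C,\rho)$-stable*, with $0<\rho<1$, if any two of its trajectories satisfy
$$|x_t-x_t'|\le C\rho^t|x_0-x_0'|+C\sum_{s<t}\rho^{t-1-s}|u_s-u_s'|.$$
*Open-loop* stability refers to $f$. *Closed-loop* stability refers to the system $(x,v)\mapsto f(x,\pi^*(x)+v)$.

We call a problem *regular*, with constants $L,M,R,C\ge1$ and $\rho$, if:

- **(R1)** $\pi^*$ lies in a known class $\Pi$ of $L$-Lipschitz, $M$-smooth maps $\mathbb R^d\to\mathbb R^m$;
- **(R2)** expert trajectories stay in the ball of radius $R$ about the origin;
- **(R3)** the closed loop is $(C,\rho)$-stable.

Run the learner and the expert from the same $x_0$, and put $e_t=|x_t-x_t^*|$ and $v_t=u_t-\pi^*(x_t)$. With $G=C/(1-\rho)$, condition (R3) gives
$$e_0=0,\qquad e_t\le G\max_{s<t}|v_s|. \tag{1}$$

The *on-expert error* and the *execution error* of a policy are
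$$\mathcal E_{\rm on}(\pi)=\mathbb E\max_{t\le H}|\pi(x_t^*)-u_t^*|,\qquad 
\mathcal E_{\rm ex}(\pi)=\mathbb E\min\Big\{1,\ \max_{t\le H}\big(e_t+|u_t-u_t^*|\big)\Big\},$$
where expectations are over a fresh rollout. An *interpolant* is a member of $\Pi$ that reproduces every action in $D$. Behaviour cloning returns an arbitrary interpolant, so the supervised error it guarantees is
$$\varepsilon(D)=\sup\{\mathcal E_{\rm on}(\pi):\pi\text{ is an interpolant}\}.$$

## 3 Horizon-free imitation with scheduled ensembles

Averaging removes the normal gradient, but a controller needs that gradient. Consider the scalar system $f(x,u)=u-2sx$ with expert $\pi^*(x)=2sx$ and unknown sign $s$. Demonstrations started at $0$ do not reveal $s$. The average of the two mirror experts is the zero policy, under which any perturbation doubles at each step.

We therefore keep the ensemble and let its weights depend on the state. This leads to our main result. Full proofs are given in the supplementary material.

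**Theorem 1.** *Consider a regular problem and set*
$$\Lambda=10LG,\quad N_0=\Lambda^{dm},\quad t_0=\Big\lceil\frac{\log(32CRMG)}{\log(1/\rho)}\Big\rceil,\quad K=32MG\,N_0\,\Lambda^{2N_0+t_0+1}.$$
*For all $H,n\ge1$ and every data set $D$, one can construct from $D,\Pi,L,G$ a deterministic, $2L$-Lipschitz policy $\hat\pi:\mathbb R^d\to\mathbb R^m$ with*
$$\mathcal E_{\rm ex}(\hat\pi)\le K\,\varepsilon(D).$$
*For every $\hat M>0$, one can also construct a deterministic, $2L$-Lipschitz, $\hat M$-smooth policy with execution error at most $K\big(\varepsilon(D)+4L^2\sqrt d/\hat M\big)$.*

The proof has three steps. We find a finite ensemble containing a member with nearly the right gradient (Lemma 1), merge the members into one Lipschitz policy (Lemma 2), and show that the good member confines the trajectory (Lemma 3).

**Covering the undetermined gradients.** Let $\bar x$ be the last state of the first demonstration. Choose a maximal family $\pi_0,\dots,\pi_{N-1}$ of interpolants whose Jacobians at $\bar x$ are pairwise more than $1/(4G)$ apart.

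**Lemma 1.** *We have $1\le N\le N_0$. Moreover, there is an index $j^*$ with the following property. Along every expert trajectory, and for $t_0\le t\le H$, the map $\pi_{j^*}-\pi^*$ is $\frac1{2G}$-Lipschitz on the ball of radius $r=1/(16MG)$ about $x_t^*$.*

The learner does not know $j^*$ and never tries to identify it.

**Scheduling by disagreement.** Define
$$w(x)=\max_{i,j}|\pi_i(x)-\pi_j(x)|.$$
This function vanishes on the data and serves as a distance from the data manifold.

For $i\in\mathbb Z$ and $\lambda\in[2i,2i+1]$, let $P(x,\lambda)=\pi_{i\bmod N}(x)$. On the remaining intervals, interpolate linearly in $\lambda$. The *scheduled policy* is
$$\hat\pi(x)=P\big(x,\log_\Lambda w(x)\big). \tag{2}$$
Where $w(x)=0$, we let $\hat\pi(x)$ be the common value of the members. Thus the members take turns on geometrically spaced shells around the data.

**Lemma 2.** *If all members are $L$-Lipschitz and $\Lambda\ge10$, then $\hat\pi$ is $2L$-Lipschitz.*

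The shells become thin near the data, but the members approach each other at the same rate.

**Confining the trajectory.** The next lemma is deterministic and concerns a single rollout.

**Lemma 3.** *Let $\pi^*,\pi_0,\dots,\pi_{N-1}$ be $L$-Lipschitz, let $L,G\ge1$, and define $\hat\pi$ by (2) with $\Lambda=10LG$. Consider a rollout satisfying (1) and $|u_t-\hat\pi(x_t)|\le\delta$ for all $t$, and put*
$$\gamma=\delta+\max_{j,t}|\pi_j(x_t^*)-u_t^*|.$$
*Suppose there are an index $j^*$, an integer $t_0\ge0$ and $r\in(0,1]$ such that $\pi_{j^*}-\pi^*$ is $\frac1{2G}$-Lipschitz on the ball of radius $r$ about $x_t^*$ whenever $t_0\le t\le H$. Then*
$$\min\Big\{1,\max_t\big(e_t+|u_t-u_t^*|\big)\Big\}\le \frac2r\,\Lambda^{2N+t_0+1}\gamma .$$

Among any $N$ consecutive shells, one belongs to $\pi_{j^*}$. On that shell the policy is stabilising. On the smaller shells it encloses, the members agree so closely that it does not matter which one acts. The trajectory therefore cannot cross it.

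**Rates and weaker stability.** Theorem 1 transfers supervised rates to execution.

**Corollary 1.** *In a regular problem, suppose that $\mu$ is uniform on $[0,1]^p\times\{0\}^{d-p}$ and that $x\mapsto f(x,\pi^*(x))$ is $M$-smooth. Then the expected execution error of $\hat\pi$ is $O\big((\log n/n)^{2/p}\big)$, uniformly in $H$.*

Up to the logarithm, this is the classical optimal rate for recovering a smooth function of $p$ variables from $n$ exact values. That task is already needed to predict the first action.

Exponential contraction can also be dropped.

**Corollary 2.** *Replace (R3) by (1), for some $G\ge1$. The dynamics may depend on time and on external noise shared by the two rollouts. Partition $\Pi$ into $N$ cells such that the difference of any two members of a cell is $\frac1{2G}$-Lipschitz on the ball of radius $R+1$. A finite partition of this kind always exists, and Theorem 1 holds with $K=2N\Lambda^{2N+1}$.*

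## 4 Limits of policies without memory

The scheduled policy may pass through every wrong member before it meets the right one. We now show that no memoryless policy can avoid a cost of this kind.

An *$\ell$-chunk policy* observes the state at times $0,\ell,2\ell,\dots$. At time $k\ell$ it draws its next $\ell$ actions from an arbitrary Markov kernel $\kappa_k(\cdot\mid x_{k\ell})$. The case $\ell=1$ contains every memoryless policy, including discontinuous, stochastic and time-dependent ones.

**Theorem 2.** *There is a universal constant $c$ with the following property. Fix integers $T\ge2$ and $\ell,n\ge1$, and fix $\rho\in[1/2,1)$. Set*
$$H=T\ell,\qquad a=16\rho^{1-\ell},\qquad m=10+\lceil4\log_2T\rceil,\qquad d=6m+1,$$
*and let $0<\epsilon\le\min\{n^{-2},\,2^{-T}\rho^H/(16m)\}$. Then there is a family of problems with a common $\mu$ such that:*

1. *Expert trajectories stay in the ball of radius $3$. The experts are $ca$-Lipschitz and $c$-smooth. The dynamics are $ca^2$-Lipschitz, $ca^3\rho^{-H}$-smooth, and $(ca^2,\rho)$-stable in both open and closed loop.*
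2. *On each problem, every expert of the family has on-expert error at most $2\epsilon$, and one fixed map predicts the next $\ell$ expert actions from the current expert state to within $\epsilon$. One fixed policy that remembers $x_0$ has execution error at most $4a\epsilon$ on all the problems.*
3. *For every possibly randomised algorithm mapping $n$ demonstrations to an $\ell$-chunk policy, there is a problem on which*
$$\Pr\Big(\max_{t\le H}e_t\ge 2^{T+3}\epsilon/a\Big)\ge\frac1{16}.$$
*In particular, its expected execution error is at least $2^{T-1}\epsilon/a$.*

**Averaging over mirror images.** For $s\in\{\pm1\}^m$, write $J_s=\operatorname{diag}(s)$. In our construction the state has a tangential part $y$ and a normal part $z$. After the first step, the correct action is $y-aJ_sz$. Demonstrations have $z=0$, so all $2^m$ reflections of the normal gradient have equal posterior weight. The following lemma says that any single action suits only a few of them.

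**Lemma 4.** *Let $s$ be uniform on $\{\pm1\}^m$. For a unit vector $\omega$, put*
$$\psi(\omega)=\sup_{b\in\mathbb R^m}\Pr_s\big(|b+16J_s\omega|<2\big).$$
*If $\omega$ is uniform on the sphere, then $\mathbb E\,\psi(\omega)\le2^{-m/2}$.*

Symmetry alone is not enough, because an irregular policy could use the state as a memory and store what it has learned about $s$ there. The construction prevents this in two ways. The random initial condition masks $y$, and an unknown rotation and rescaling scramble $z$ before each observation.

## 5 Consequences and limitations

- **Memory is not needed for a horizon-free guarantee.** Neither are randomisation, open-loop stability or exploratory data. This is consistent with [3]. Their bound for smooth imitators fixes the smoothness constant, whereas Theorem 1 takes $\hat M$ of order $1/\varepsilon(D)$. Their bound for unstable time-invariant systems concerns horizons limited in terms of the dimension.

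- **The constant must be doubly exponential.** Take $\ell=1$ and $\rho=1/2$ in Theorem 2, and let $\Pi$ be the set of experts in the family. All constants in (R1)–(R3) are then universal and $\varepsilon(D)\le2\epsilon$. Any memoryless method therefore needs $K\ge2^{T-6}=\exp(\exp(\Omega(d)))$. Theorem 1 gives $K\le\exp(\exp(O(dm)))$. We do not close the gap between $d$ and $dm$.

- **Memory gives an exponential advantage even for smooth systems.** Take $\ell=1$ and $\rho=1-1/T$. Then $\rho^H\ge1/4$, so the first two derivatives of $f$ are bounded by universal constants. Every memoryless policy loses a factor of order $2^{1/(1-\rho)}$, while a policy with memory loses a constant factor. We do not know whether doubly exponential dependence on the dimension persists when $\rho$ and the smoothness of $f$ are both fixed.

- **The known chunk length has the right order.** Zhang et al. [4] obtain horizon-free bounds for $\ell>\log\operatorname{poly}(L,C)/\log(1/\rho)$. Suppose instead that $\ell\le1+\log\big(C/(256c)\big)/\big(2\log(1/\rho)\big)$. Then the problems of Theorem 2 are $C$-Lipschitz and $(C,\rho)$-stable, yet errors grow as $2^{H/\ell}$ in dimension $O(\log H)$. Chunks this short admit no bound independent of both horizon and dimension.

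- **Scope of the guarantee.** The benchmark $\varepsilon(D)$ is the error of the worst interpolant, which for some classes exceeds that of the best estimator. The bound controls the largest deviation along a trajectory, so a cost summed over time incurs the usual factor $H$. The ensemble can be very large, and we make no claim of computational efficiency.

## 6 Conclusions

Memoryless policies can avoid compounding error on every regular problem, from ordinary demonstrations alone. In the worst case they must pay a constant that is doubly exponential in the dimension. Both facts come from the geometry identified in [5]: the data fix a model on a manifold and leave its normal gradient free. It would be useful to find conditions on realistic tasks under which a few ensemble members already cover the relevant gradients, since Lemma 3 would then give a far smaller constant.

---

# Supplementary material

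## 7 Proofs of the upper bounds

**Proof of Lemma 1.** The Jacobians lie in a ball of radius $L$ in a normed space of dimension $dm$. By comparing volumes, a $\frac1{4G}$-separated subset has at most $(1+8LG)^{dm}\le N_0$ points. The expert is itself an interpolant. Hence the family is non-empty, and maximality gives an index $j^*$ with
$$\|\nabla\pi_{j^*}(\bar x)-\nabla\pi^*(\bar x)\|\le\frac1{4G}.$$

Let $t_0\le t\le H$. The points $x_t^*$ and $\bar x$ are each reached by $t$ closed-loop steps from a point in the ball of radius $R$. For $\bar x$, that point is the state of the first demonstration at time $H-t$. By (R3),
$$|x_t^*-\bar x|\le2RC\rho^t\le r.$$
The ball of radius $r$ about $x_t^*$ therefore lies within distance $2r$ of $\bar x$. On this ball,
$$\|\nabla(\pi_{j^*}-\pi^*)\|\le\frac1{4G}+2M\cdot2r=\frac1{2G}.\qquad\square$$

**Proof of Lemma 2.** The map $P(x,\lambda)$ is $L$-Lipschitz in $x$ and $w(x)$-Lipschitz in $\lambda$. The function $w$ is $2L$-Lipschitz.

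Suppose $0<w(x)\le w(x')$. Changing first $\lambda$ and then $x$ gives
$$|\hat\pi(x)-\hat\pi(x')|\le \frac{w(x)}{\ln\Lambda}\ln\frac{w(x')}{w(x)}+L|x-x'|\le\frac{w(x')-w(x)}{\ln\Lambda}+L|x-x'|.$$
Since $\ln\Lambda>2$, this is at most $2L|x-x'|$.

If $w(x)=0$, then $\hat\pi(x)=\pi_j(x)$ for all $j$. As $\hat\pi(x')$ is a convex combination of the $\pi_j(x')$, the difference is at most $L|x-x'|$. $\square$

**Proof of Lemma 3.** Recall that $\hat\pi(x)$ is a convex combination of the $\pi_j(x)$. Comparing each map at $x_t$ with its value at $x_t^*$ gives
$$|v_t|\le\gamma+2Le_t,\qquad w(x_t)\le2\gamma+2Le_t. \tag{3}$$
If $t\ge t_0$ and $e_t\le r$, the hypothesis on $j^*$ also gives
$$|v_t|\le\gamma+\frac{e_t}{2G}+|\hat\pi(x_t)-\pi_{j^*}(x_t)|. \tag{4}$$
By (1), (3) and induction, $|v_t|\le\Lambda^t\gamma$ for all $t$. This settles the case $\gamma=0$.

Let $\gamma>0$. Let $i$ be the least integer with $i\equiv j^*\pmod N$ and $b:=\Lambda^{2i}\ge\Lambda^{t_0}\gamma$. Then
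$$\gamma\le b<\Lambda^{2N+t_0}\gamma .$$
If $4Gb>r$, the claimed bound exceeds $1$ and there is nothing to prove. We therefore assume $4Gb\le r$.

We show by induction that $|v_t|\le4b$. For $t<t_0$ this follows from $|v_t|\le\Lambda^t\gamma$. Let $t\ge t_0$, and suppose the claim holds at all earlier times. By (1), $e_t\le4Gb\le r$. By (3),
$$w(x_t)\le2b+8LGb\le\Lambda b .$$
There are two cases.

- If $w(x_t)\ge b$, then $\log_\Lambda w(x_t)\in[2i,2i+1]$, so $\hat\pi(x_t)=\pi_{j^*}(x_t)$.
- If $w(x_t)<b$, then $|\hat\pi(x_t)-\pi_{j^*}(x_t)|\le w(x_t)<b$.

In both cases (4) gives $|v_t|\le b+2b+b=4b$, which completes the induction.

Finally,
$$e_t+|u_t-u_t^*|\le(1+L)e_t+|v_t|\le12LGb\le2\Lambda b .$$
The upper bound on $b$ and the inequality $r\le1$ give the result. $\square$

**Proof of Theorem 1.** Apply (2) to the ensemble of Lemma 1. By Lemma 2, $\hat\pi$ is $2L$-Lipschitz. Lemma 3 applies to every rollout with $r=1/(16MG)$. Since all members are interpolants,
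$$\mathbb E\gamma\le\delta+\sum_j\mathcal E_{\rm on}(\pi_j)\le N_0\big(\varepsilon(D)+\delta\big).$$
Thus every policy within uniform distance $\delta$ of $\hat\pi$ has execution error at most $K(\varepsilon(D)+\delta)$. Taking $\delta=0$ proves the first claim.

For the second, let $W$ be a standard Gaussian vector in $\mathbb R^d$ and put $\hat\pi_\sigma(x)=\mathbb E\,\hat\pi(x+\sigma W)$. This map is $2L$-Lipschitz and lies within $2L\sigma\sqrt d$ of $\hat\pi$. For unit vectors $h,h'$, Gaussian integration by parts gives
$$\nabla^2\hat\pi_\sigma(x)[h,h']=\sigma^{-1}\,\mathbb E\big[\langle W,h'\rangle\,\nabla\hat\pi(x+\sigma W)h\big],$$
which has norm at most $2L/\sigma$. Take $\sigma=2L/\hat M$. $\square$

**Proof of Corollary 1.** Let $F(x)=f(x,\pi^*(x))$. By (R3), $\|\nabla F^t\|\le C\rho^t$. Telescoping the chain rule gives
$$\nabla F^t(x)-\nabla F^t(x')=\sum_{i<t}\nabla F^{t-1-i}(F^{i+1}x)\,\big[\nabla F(F^ix)-\nabla F(F^ix')\big]\,\nabla F^i(x').$$
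Hence $F^t$ is $C^3M/(1-\rho)$-smooth for every $t$.

Fix an interpolant $\pi$ and a time $t\le H$, and restrict $\phi=(\pi-\pi^*)\circ F^t$ to the cube. This map is $2LC$-Lipschitz and $M'$-smooth, where $M'=2MC^2+2LC^3M/(1-\rho)$. It vanishes at the $n$ sampled initial states.

Let $h$ be the largest distance from a point of the cube to these states, and let $A=\sup|\phi|$. Then $A\le h\sup\|\nabla\phi\|$. For $0<\alpha\le1/2$, a step of length $\alpha$ along any coordinate stays in the cube in at least one of the two directions. Taylor's formula therefore gives $|\partial_i\phi|\le2A/\alpha+M'\alpha/2$.

If $4\sqrt p\,h\le1/2$, take $\alpha=4\sqrt p\,h$. This yields $A\le A/2+2pM'h^2$, so $A\le4pM'h^2$. Otherwise, $A\le2LCh\le16\sqrt p\,LCh^2$. In both cases $\varepsilon(D)=O(h^2)$, uniformly in $H$.

For large $n$, divide the cube into $q^p$ equal subcubes with $q=\lfloor(n/(3\ln n))^{1/p}\rfloor$. The probability that some subcube contains no sample is at most $q^pe^{-n/q^p}\le n^{-2}$. Consequently $\mathbb Eh^2\le p/q^2+p/n^2=O((\log n/n)^{2/p})$, and Theorem 1 applies. $\square$

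**Proof of Corollary 2.** On the ball of radius $R+1$, the Jacobians of the members of $\Pi$ are uniformly bounded and equicontinuous. The Arzelà–Ascoli theorem gives a finite partition of the required kind. Choose one interpolant from each cell that contains one. The member chosen from the expert's cell satisfies the hypothesis of Lemma 3 with $t_0=0$ and $r=1$. The proof of Theorem 1 then applies with these values and with $N$ in place of $N_0$. $\square$

## 8 Proof of the lower bound

**Proof of Lemma 4.** Suppose that $s$ and $s'$ both satisfy the inequality for the same $b$, and let $I=\{i:s_i\ne s_i'\}$. Then $16|(J_s-J_{s'})\omega|<4$, which means $\sum_{i\in I}\omega_i^2<1/64$. Fixing one such $s'$ shows that
$$\psi(\omega)\le\Pr_I\Big(\sum_{i\in I}\omega_i^2<\frac1{64}\Big),$$
where $I$ is a uniformly random subset of $\{1,\dots,m\}$.

Write $\omega=W/|W|$ with $W$ standard Gaussian. Markov's inequality and the identity $\mathbb Ee^{\lambda W_1^2}=(1-2\lambda)^{-1/2}$ give
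$$\mathbb E\psi(\omega)\le\mathbb E\exp\Big(\frac{|W|^2}{16}-4\sum_{i\in I}W_i^2\Big)=\Big(\frac12\sqrt{\frac87}+\frac12\sqrt{\frac8{71}}\Big)^m .$$
The base is less than $0.703$, which is less than $2^{-1/2}$. $\square$

**Proof of Theorem 2.** The letter $c$ denotes universal constants that may change from line to line. Put
$$\beta=\rho^H,\qquad\epsilon_0=\rho^{\ell-1}\epsilon,\qquad Z=2^{T-1}\epsilon_0=2^{T+3}\epsilon/a .$$
The assumption on $\epsilon$ gives
$$aZ\le\frac{\beta}{2m},\qquad\text{and hence}\qquad Z\le\beta\le1. \tag{5}$$

*Step 1: construction.* The state is $x=(\tau,\xi,y,z)\in\mathbb R^{4m}\times\mathbb R\times\mathbb R^m\times\mathbb R^m$.

The coordinate $\tau$ acts as a clock. Choose an orthogonal matrix $Q$ and a unit vector $\tau_0$ such that $\langle Q^{k\ell}\tau_0,\tau_0\rangle\le1/2$ for $1\le k\le T$. To see that they exist, let $Q$ consist of $2m$ planar rotations with independent uniform angles, and give $\tau_0$ equal norm in each plane. Each inner product is then an average of $2m$ independent centred variables in $[-1,1]$. By Hoeffding's inequality, some condition fails with probability at most $Te^{-m/4}<1$.

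Set $\tau_t=(\rho Q)^t\tau_0$. The points $\tau_{k\ell-1}$, for $1\le k\le T$, have norms at least $\beta$ and pairwise angles at least $\pi/3$. They are therefore at least $\beta$ apart.

Fix three smooth functions:

- $\varphi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$;
- $\vartheta:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/3,\infty)$;
- $\chi:[0,\infty)\to[0,2]$, equal to the identity on $[0,1]$, constant on $[2,\infty)$, and with $0\le\chi'\le1$.

A problem is indexed by $s\in\{\pm1\}^m$, by $\eta\in\{\pm1\}^{2n}$, and by matrices $B_k=2^{U_k}O_k$ for $1\le k\le T$. Here $U_k\in[0,1]$ and $O_k$ is an orthogonal $m\times m$ matrix. With $\mathbf e$ a fixed unit vector in $\mathbb R^m$, define
$$g(\xi)=\epsilon\sum_{i=1}^{2n}\eta_i\,\varphi(2n\xi-i+1)\,\mathbf e,\qquad 
B(\tau)=\sum_{k=1}^T\vartheta\Big(\frac{|\tau-\tau_{k\ell-1}|}{\beta}\Big)B_k,\qquad 
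S(v)=\beta\chi\Big(\frac{|v|}\beta\Big)\frac v{|v|},$$
with $S(0)=0$. Note that
$$g(0)=0,\qquad B(\tau_{k\ell-1})=B_k,\qquad \min\{|v|,\beta\}\le|S(v)|\le\min\{|v|,2\beta\}.$$
The expert and the dynamics are
$$\pi^*(x)=y-aJ_sz+g(\xi),$$
$$f(x,u)=\big(\rho Q\tau,\ 0,\ \rho\pi^*(x)+aJ_sz',\ z'\big),\qquad\text{where } z'=B(\tau)\,S\big(u-\pi^*(x)\big).$$
Initially $\tau=\tau_0$ and $z_0=0$. The coordinates $\xi_0$ and $y_0$ are independent and uniform on $[0,1]$ and on the unit ball, respectively.

For every action $u$ we have $\pi^*(f(x,u))=\rho\pi^*(x)$. Hence, under any policy,
$$\pi^*(x_t)=u_t^*=\theta_t:=\rho^t\big(y_0+g(\xi_0)\big), \tag{6}$$
and for $t\ge1$,
$$x_t=(\tau_t,\ 0,\ \theta_t+aJ_sz_t,\ z_t),\qquad z_t=B(\tau_{t-1})\,S(u_{t-1}-\theta_{t-1}). \tag{7}$$

*Step 2: claims 1 and 2.* The expert has $z_t=0$ throughout, and so $|x_t^*|\le3$.

Since $\epsilon\le n^{-2}$, the first two derivatives of $g$ are bounded by $c$. The summands of $B$ have disjoint supports, so $\|B\|\le2$, $\|\nabla B\|\le c/\beta$ and $\|\nabla^2B\|\le c/\beta^2$. Similarly, $|S|\le2\beta$, $\|\nabla S\|\le c$ and $\|\nabla^2S\|\le c/\beta$. These constants do not depend on the dimension, because the cut-offs are radial. The product and chain rules now give the stated Lipschitz and smoothness bounds.

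Consider two trajectories with arbitrary initial states and inputs, and write $\Delta$ for their difference. We have $|\Delta\tau_t|\le\rho^t|\Delta x_0|$ and $|\Delta\pi^*(x_t)|\le ca\rho^t|\Delta x_0|$. Moreover,
$$|\Delta z_{t+1}|\le c\big(|\Delta\tau_t|+|\Delta v_t|\big),\qquad\text{where } v_t=u_t-\pi^*(x_t).$$
It follows that
$$|\Delta x_{t+1}|\le ca\rho^t|\Delta x_0|+ca|\Delta v_t|\le ca^2\rho^t|\Delta x_0|+ca|\Delta u_t| .$$
As $\rho\ge1/2$, the first bound proves closed-loop stability and the second proves open-loop stability. This establishes claim 1.

On $\{z=0\}$, any two experts of the family differ by at most $2\epsilon$. By (6), the map $x\mapsto(y,\rho y,\dots,\rho^{\ell-1}y)$ predicts each of the next $\ell$ expert actions to within $\epsilon$ on expert states. The policy $u_t=\rho^ty_0$ has $|u_t-u_t^*|\le\epsilon$. By (7), it also has $|z_t|\le2\epsilon$ and $e_t\le2(1+a)\epsilon$. Its execution error is therefore at most $(3+2a)\epsilon\le4a\epsilon$. This establishes claim 2.

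*Step 3: the first error.* Draw $s$, $\eta$, the $U_k$ and the $O_k$ independently and uniformly, using Haar measure for the $O_k$. It suffices to prove the probability bound of claim 3 under this prior. The demonstrations depend on the problem only through $\eta$.

For $1\le k\le T$, write $\zeta_k=z_{k\ell}$ and $V_k=u_{k\ell-1}-\theta_{k\ell-1}$. By (7),
$$\zeta_k=B_kS(V_k),\qquad|\zeta_k|\ge\min\{|V_k|,\beta\}. \tag{8}$$

At least $n$ of the $2n$ intervals $\big(\frac{i-1}{2n},\frac i{2n}\big)$ contain no training value of $\xi_0$. With probability at least $1/4$, the test value lies in the middle half of one of them. On that event, the corresponding sign $\eta_i$ is uniform given the data, the test state $x_0$ and the first chunk of actions. The two resulting values of $V_1$ are $2\epsilon_0$ apart, so at least one has norm at least $\epsilon_0$. By (5) and (8),
$$\Pr\big(|\zeta_1|\ge\epsilon_0\big)\ge\frac18. \tag{9}$$

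*Step 4: corrections are rare.* For $1\le k<T$, let
$$A_k=\big\{\epsilon_0\le|\zeta_k|\le Z,\ \ |V_{k+1}|<2|\zeta_k|\big\}.$$
Condition on $\eta$, the data, the returned policy and the test value $\xi_0$. Then $s$ and $\theta:=\theta_{k\ell}$ are independent. The vector $s$ is uniform, and $\theta$ has the uniform density $q$ on a fixed ball of radius $\rho^{k\ell}\ge\beta$.

Let $\nu$ be the measure on $\mathbb R^m\setminus\{0\}$ obtained as the product of Lebesgue measure for $\log_2|z|$ and the uniform probability measure for $z/|z|$.

By (7), the states observed before time $k\ell$ involve only the matrices $B_1,\dots,B_{k-1}$. Hence $B_k$ is independent of $(s,\theta,V_k)$. Given this triple, there are two possibilities. Either $\zeta_k=0$, or $\zeta_k$ has a uniform direction and, independently, $\log_2|\zeta_k|$ is uniform on an interval of length one. On $\{\zeta_k\ne0\}$, the joint law of $(s,\theta,\zeta_k)$ is therefore dominated by
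$$2^{-m}\,q(\theta)\,d\theta\,\nu(dz).$$
This holds whatever the policy did earlier.

At time $k\ell$ the policy sees $z=\zeta_k$ and $y=\theta+aJ_sz$. The other coordinates are deterministic. Let $\kappa(du\mid y,z)$ be the law of the last action $u$ in the chunk it draws. Since $a\rho^{\ell-1}=16$,
$$V_{k+1}=u-\rho^{\ell-1}\theta=u-\rho^{\ell-1}y+16J_sz .$$
Changing variables from $\theta$ to $y$ gives
$$\Pr(A_k)\le\int_{\epsilon_0\le|z|\le Z}\!\nu(dz)\int dy\int\kappa(du\mid y,z)\;2^{-m}\sum_s q(y-aJ_sz)\,\mathbf 1\big\{|u-\rho^{\ell-1}y+16J_sz|<2|z|\big\}.$$

Let $\bar q$ equal $\max q$ on the support ball of $q$ with its radius increased by $aZ$, and let it vanish elsewhere. Then $q(y-aJ_sz)\le\bar q(y)$ for every $s$ and every $|z|\le Z$. By (5),
$$\int\bar q\le(1+aZ/\beta)^m\le e^{1/2}<2 .$$
After replacing $q(y-aJ_sz)$ by $\bar q(y)$, the average of the indicator over $s$ is at most $\psi(z/|z|)$, for all $u$ and $y$. Lemma 4 now yields
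$$\Pr(A_k)\le2\log_2(Z/\epsilon_0)\,2^{-m/2}\le2T\,2^{-m/2}.$$
This bound does not depend on the conditioning. Since $2^{m/2}\ge32T^2$,
$$\Pr\Big(\bigcup_{k<T}A_k\Big)\le\frac1{16}. \tag{10}$$

*Step 5: growth.* By (9) and (10), with probability at least $1/16$ we have $|\zeta_1|\ge\epsilon_0$ and no $A_k$ occurs. Suppose that on this event $|\zeta_k|<Z$ for all $k\le T$.

If $k<T$ and $|\zeta_k|\ge2^{k-1}\epsilon_0$, then the failure of $A_k$, together with (5) and (8), gives
$$|\zeta_{k+1}|\ge\min\{2^k\epsilon_0,\beta\}=2^k\epsilon_0 .$$
By induction, $|\zeta_T|\ge2^{T-1}\epsilon_0=Z$, which is a contradiction.

Hence $\max_te_t\ge\max_k|\zeta_k|\ge Z$ with probability at least $1/16$ under the prior, and therefore on some problem of the family. Since $Z\le1$, the expected execution error on that problem is at least $Z/16=2^{T-1}\epsilon/a$. $\square$
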